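# The price of truncating the discrete gradient: sharp complexity exponents for finite-order methods on infinitely smooth objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—A discrete gradient truncated after $q$ terms uses $q$ derivatives of the objective function. For every $q\ge2$, we determine the best dimension-free exponent with which any method using $q$ derivatives finds an $\varepsilon$-stationary point of a nonconvex function. We assume that the function is bounded below and that all its derivatives of order at least two are bounded by one. The optimal number of evaluations is of order $\varepsilon^{-(q+1)/q}$ for $q\ge3$. For $q=2$ it is of order $\varepsilon^{-4/3}$, up to one logarithmic factor. The new part is the lower bound, which holds for randomized and parallel methods in polynomially large dimension. Hence third derivatives do not improve the exponent attainable with Hessians, every further derivative does, and from order three on no additional smoothness accelerates the regularized Taylor method.**

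***Index Terms*—Optimization; Nonlinear Systems; Discrete gradients; Oracle complexity.**

## I. Introduction

Many optimization algorithms are digital implementations of the gradient dynamics. The exact sampled dynamics dissipates the objective function over every sampling period, and it can be written by means of a discrete gradient [2], [3]. In general it is available only as a power series, so an implementation keeps finitely many terms. This paper measures what is lost by doing so.

One term gives gradient descent, which reaches a gradient of norm $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations. With Hessians, cubic regularization needs $O(\varepsilon^{-3/2})$ evaluations [4]. With $q$ derivatives, the regularized Taylor method needs $O(\varepsilon^{-(q+1)/q})$ [5]. These bounds are optimal when only the $q$-th derivative is assumed Lipschitz [6]. However, the higher derivatives of the hard functions in [6] blow up as $\varepsilon\to0$, so these functions say nothing about uniformly smooth objectives.

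Smoothness beyond the order of the method is known to help. Gradient methods reach $\varepsilon^{-5/3}$, up to logarithms, when the third derivative is also Lipschitz [7]; first-order lower bounds are studied in [8], [9]. On convex problems, Nesterov obtained third-order rates from Hessians [10]. Addressing a question from [11], Dorn showed that on sufficiently smooth convex problems every even order $2j$ performs as well as order $2j+1$, up to a logarithm [12]. On nonconvex problems, He and Zhang recently obtained the third-order rate $\varepsilon^{-4/3}$ from Hessians, again up to logarithms [13]. Finite differences also save one order, at a cost that grows with the dimension [14]. To our knowledge, for $q\ge2$ and $p>q$ Lipschitz derivatives, the best nonconvex lower bound remains the $\varepsilon^{-(p+1)/p}$ of [6]. Its exponent tends to one as $p$ grows.

Our starting point is the work of Moreschini, Mattioni, Monaco and Normand-Cyrot [1]. They truncate the discrete gradient after the Hessian term, study local convergence for arbitrary step sizes, and ask what higher-order approximations would bring. We answer this question in terms of global worst-case complexity. On functions whose derivatives of all orders $j\geq2$ are bounded by one, the optimal exponent of $1/\varepsilon$ is as follows.

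| Derivatives used | 2 | 3 | 4 | 5 | $q\ge3$ |
|---|---|---|---|---|---|
| Optimal exponent | $4/3$ | $4/3$ | $5/4$ | $6/5$ | $(q+1)/q$ |

Thus the exponent of [13] is final for Hessian methods, and the convex pairing of orders $2j$ and $2j+1$ fails for every $j\ge2$. The upper bounds are known [5], [13], and we include short proofs. The results concern guarantees that are uniform in the dimension. We do not determine the exponent for $q=1$.

Chains of random hidden directions come from [6], [15]. There they are concealed by regions on which the links of the chain are constant, which analytic links cannot have. We conceal them with a small Gaussian perturbation instead. Such perturbations are used for convex lower bounds in [12] and for matrix queries in [16], and our second moment estimate follows the approach to spiked tensors in [17]. The main new ingredients are a quartic valley that confines a chain of higher degree, and a simulation that makes the information leaked by the queries essentially nonadaptive.

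Section II states the problem. Section III proves the lower bound and draws its consequences. Section IV examines the orders two and four, and Section V concludes.

*Notation:* For a symmetric $j$-tensor $\Theta$, $\Theta[v]$ is its contraction with one vector and $\Theta[v^j]$ is its value on $j$ copies of $v$. Its operator norm is $\|\Theta\|=\sup_{\|v\|=1}|\Theta[v^j]|$ and its Frobenius norm is $\|\Theta\|_F$. The $j$-th derivative of $S$ is $\nabla^jS$. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line.

## II. Recalls and Problem statement

Given a smooth $S:\mathbb R^n\to\mathbb R$, we seek a point satisfying
$$\|\nabla S(x)\|\le\varepsilon. \tag{1}$$
Let $\mathcal S(\Delta)$ be the set of functions, in all dimensions $n$, such that $S(0)-\inf S\le\Delta$ and
$$\|\nabla^jS(x)\|\le1\qquad\text{for all }x\in\mathbb R^n\text{ and all }j\ge2. \tag{2}$$
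These functions are entire, so the full Taylor series at a single point determines them. Their mean value discrete gradient has the everywhere convergent expansion
$$\bar\nabla S|_x^y=\int_0^1\nabla S(x+t(y-x))\,dt=\sum_{j\ge1}\frac1{j!}\nabla^jS(x)[(y-x)^{j-1}]. \tag{3}$$
Keeping two terms in $x^+=x-\delta\bar\nabla S|_x^{x^+}$ gives the algorithm of [1],
$$x^+=x-\delta\Big(I+\frac\delta2\nabla^2S(x)\Big)^{-1}\nabla S(x). \tag{4}$$

A *query of order $q$* at $x$ returns $S(x),\nabla S(x),\dots,\nabla^qS(x)$ exactly. A *method of order $q$* makes $T$ rounds of $B$ simultaneous queries and then returns a point. Its decisions are measurable functions of the dimension, a random seed and the earlier replies, defined for all possible replies. Memory and computation are unrestricted. This covers every scheme built on the first $q$ terms of (3), with any step-size rule, line search or momentum.

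Let $\mathcal T_q(\Delta,\varepsilon)$ be the least $T$ for which a method of order $q$ with $B=1$ achieves (1) with probability at least $1/2$ on every $S\in\mathcal S(\Delta)$. When only one of the bounds (2) is imposed, the answer is known.

*Theorem 2.1 ([5], [6]):* Consider the smooth functions with $\|\nabla^{q+1}S\|\le1$ and $S(0)-\inf S\le\Delta$, and let $\Delta\varepsilon^{-(q+1)/q}$ be large. Then $C\Delta\varepsilon^{-(q+1)/q}$ queries of order $q$ suffice to achieve (1). In the worst case, $c\Delta\varepsilon^{-(q+1)/q}$ queries are necessary, even for randomized methods that receive all derivatives.

On $\mathcal S(\Delta)$, one query returning all derivatives would suffice. Any lower bound on $\mathcal T_q$ is therefore caused by truncation alone.

## III. Main result

*Theorem 3.1:* Let $q\ge2$ and $m=\max\{q,3\}$. There are $c,C,\varepsilon_0>0$, depending only on $q$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\Delta>0$, $B\ge1$ and
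$$1\le T\le c\,\Delta\,\varepsilon^{-(m+1)/m}. \tag{5}$$
For every method of order $q$ with $T$ rounds of $B$ queries, there is $S\in\mathcal S(\Delta)$, in dimension $n\le(TB/\varepsilon)^C$, on which the method achieves (1) with probability at most $1/5$.

The proof occupies Subsections A–D. A method of order two is also a method of order three, so we assume $q=m$. Set
$$k=m+1\ge4,\qquad \nu=\begin{cases}1&k\text{ even},\\0&k\text{ odd},\end{cases}\qquad N=k+\nu .$$
Then $N\ge5$ is odd and $N-1\le k$.

### A. A chain confined by a quartic valley

We need a version of the map $x\mapsto xx^\top$ with only $O(d)$ components.

*Lemma 3.1:* For $\xi\in(0,1/2]$ there is $C_\xi$ such that, for every $d\ge2$, some linear map $\mathcal B:\mathbb R^{d\times d}\to\mathbb R^{d'}$ with $d'\le C_\xi d$ satisfies $\|\mathcal B(I/d)\|\le2/\sqrt d$ and
$$|\langle\mathcal BX,\mathcal BY\rangle-\langle X,Y\rangle|\le\xi\|X\|_F\|Y\|_F \tag{6}$$
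for all matrices $X,Y$ of rank one.

*Proof:* Take independent $\mathcal N(0,1/d')$ entries, with $d'$ a large multiple of $d$. By [18, Theorem 2.3], with probability at least $1/2$ one has $\big|\|\mathcal BX\|^2-\|X\|_F^2\big|\le\xi\|X\|_F^2$ for all $X$ of rank at most two. Polarization then gives (6). Since $\mathbb E\|\mathcal B(I/d)\|^2=1/d$, the remaining inequality holds with probability at least $3/4$. ◁

Put $\gamma(x)=\mathcal B(xx^\top)$, so that $\frac12\|x\|^4\le\|\gamma(x)\|^2\le\frac32\|x\|^4$. Let $n=L(d+d')$ and write $z=(x_1,y_1,\dots,x_L,y_L)\in\mathbb R^n$, with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^{d'}$. We call these $2L$ vectors the *blocks* of $z$.

Given unit vectors $u_1,\dots,u_L\in\mathbb R^d$, a scale $r\in(0,1]$ and $K\ge1$, define
$$a_i=\langle u_i,x_i\rangle,\qquad b_i=\langle\gamma(u_i),y_i\rangle,$$
$$E_i=Kr^{4-k}\|y_i-\gamma(x_i)\|^2+\frac{\|y_i\|^{N-1}}{2N-2},\qquad h_i=(a_{i-1}+a_i)^{k-\nu}(b_{i-1}+b_i)^\nu,$$
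$$F(z)=\sum_{i=1}^LE_i-a_1-\sum_{i=2}^Lh_i. \tag{7}$$
The directions $u_2,\dots,u_L$ occur only in the links $h_i$, which are homogeneous of degree $k$. In the valley $y_i=\gamma(x_i)$, the links have odd degree $N$, while $E_i$ grows with the larger degree $2N-2$.

*Lemma 3.2:* There are $\xi$ and $K$, depending only on $q$, such that the following holds whenever all blocks of $z$ have norm at most $1/r$.

(i) $F(z)\ge-CL$.

(ii) Suppose that for every block $z_\beta$ there is $\alpha_\beta\in[0,\xi\|z_\beta\|^{2k}]$ with $\|\nabla_{z_\beta}F(z)+\alpha_\beta z_\beta\|\le\xi$. Then $a_L\ge1/2$.

*Proof:* In this proof, constants do not depend on $\xi$ or $K$. The definition of $E_i$ gives
$$\|y_i\|\le CE_i^{1/(N-1)},\qquad \tfrac12\|x_i\|^2\le\|y_i\|+(r^{k-4}E_i/K)^{1/2}. \tag{8}$$
In particular, $\|x_i\|+\|y_i\|\le C(1+E_i)^{1/4}$.

We first bound a link. Let $X,Y,M$ be the maxima of $\|x_j\|$, $\|y_j\|$, $E_j$ over $j\in\{i-1,i\}$. By (8), either $X^2\le4Y$ or $X^4\le16r^{k-4}M/K$. In the first case,
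$$X^{k-\nu}Y^\nu\le CY^{N/2}\le CM^{N/(2N-2)}.$$
In the second case, if $k\ge5$, then $k-\nu\ge4$ and $X,Y\le1/r$, so
$$X^{k-\nu}Y^\nu\le r^{4-k}X^4\le16M/K.$$
In the second case with $k=4$, we have $X^3Y\le C(M/K)^{3/4}M^{1/4}$.

Let $\mathcal D_j=\langle x_j,\nabla_{x_j}\rangle+2\langle y_j,\nabla_{y_j}\rangle$. Both $|h_i|$ and $|\mathcal D_jh_i|$ are at most $CX^{k-\nu}Y^\nu$. Since $N<2N-2$, for all sufficiently large $K$ we obtain
$$|h_i|,\ |\mathcal D_jh_i|\le\tfrac14\max\{E_{i-1},E_i\}+C. \tag{9}$$
Together with $|a_1|\le E_1/2+C$, this proves (i).

For (ii), choose $j$ maximizing $E_j$. Direct differentiation gives $\mathcal D_jE_j\ge4E_j$. Because $\alpha_\beta\ge0$, the hypothesis gives $\mathcal D_jF\le\|x_j\|+2\|y_j\|$. By (9),
$$4E_j\le\tfrac12E_j+C(1+E_j)^{1/4}.$$
Thus all $E_i$ and all blocks are bounded by $C$. With $\zeta=\xi+K^{-1/2}$, it follows that every block of $\nabla F$ is $O(\zeta)$, and that
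$$y_i=\gamma(x_i)+O(\zeta),\qquad b_i=a_i^2+O(\zeta),\qquad\|y_i\|^2=\|x_i\|^4+O(\zeta).$$

For a unit vector $e$, differentiate $F$ in the variables $(x_i,y_i)$ along $(e,\gamma'(x_i)e)$. The derivative of $y_i-\gamma(x_i)$ is exactly zero. By (6),
$$\langle y_i,\gamma'(x_i)e\rangle=2\|x_i\|^2\langle x_i,e\rangle+O(\zeta),\qquad \langle\gamma(u_i),\gamma'(x_i)e\rangle=2a_i\langle u_i,e\rangle+O(\zeta).$$
Since $e$ is arbitrary,
$$\|x_i\|^{2N-4}x_i=f_iu_i+O(\zeta),\qquad f_i=\frac{\partial}{\partial a_i}\Big(a_1+\sum_{j=2}^L\bar h(a_{j-1},a_j)\Big), \tag{10}$$
where $\bar h(s,t)=(s+t)^{k-\nu}(s^2+t^2)^\nu$.

Both partial derivatives of $\bar h$ are at least $(s+t)^{N-1}\ge0$. This is immediate for $\nu=0$. For $\nu=1$,
$$\partial_t\bar h=(s+t)^{k-2}\big[(k-1)(s^2+t^2)+2t(s+t)\big],$$
and the bracket is at least $(k-2)(s^2+t^2)\ge(s+t)^2$. Hence $f_1\ge1$ and $f_i\ge(a_{i-1}+a_i)^{N-1}$ for $i\geq2$.

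Apply to (10) the standard inequality $\|x-x'\|^{p+1}\le2^p\big\|\|x\|^px-\|x'\|^px'\big\|$, with $p=2N-4$. For small $\xi$ and large $K$, it gives
$$a_i\ge f_i^{1/(2N-3)}-\tfrac1{20}.$$
So $a_1\ge1/2$, and $a_i\ge-1/20$ for all $i$. If $a_{i-1}\ge1/2$, then $(N-1)/(2N-3)\le2/3$ yields $a_i\ge(9/20)^{2/3}-1/20>1/2$. Induction proves (ii). ◁

From now on, $\xi$ and $K$ are fixed.

### B. An objective with all derivatives bounded

Rescaling (7) gives
$$P(z)=r^kF(z/r)=\sum_{i=1}^L\Big(K\|ry_i-\gamma(x_i)\|^2+\frac{r^{1-\nu}\|y_i\|^{N-1}}{2N-2}\Big)-r^{k-1}a_1-\sum_{i=2}^Lh_i. \tag{11}$$
This is a polynomial of degree $k$ with no negative power of $r$.

Let $\varphi:\mathbb R^n\to\mathbb R^n$ act on each block by $w_\beta\mapsto w_\beta\sin\|w_\beta\|/\|w_\beta\|$. Let $G''(t)=\sin^{2k}t$, with $G(0)=G'(0)=0$. For a symmetric $k$-tensor $V$, set
$$\hat S(w)=P(\varphi(w))+C_1\sum_\beta G(\|w_\beta\|)+V[\varphi(w)^k],\qquad \sigma=\frac{\xi r^k}{4k(2L)^{k/2}}. \tag{12}$$

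*Lemma 3.3:* There are $C_1,C_2,r_0>0$, depending only on $q$, such that for $r\le r_0$ and $\|V\|\le\sigma$:

(i) $\|\nabla^j\hat S\|\le C_2(2k)^j$ everywhere, for all $j\ge2$;

(ii) $\hat S(0)-\inf\hat S\le CLr^k$;

(iii) $\|\nabla\hat S(w)\|\le\xi r^{k-1}/4$ implies $a_L(\varphi(w))\ge r/2$.

*Proof:* We use Bernstein's inequality [19, Chapter 11]. If an entire function of exponential type at most $\kappa$ is bounded by $M$ on $\mathbb R$, then its $j$-th derivative is bounded there by $\kappa^jM$.

The functions $\cos\sqrt s$ and $\sin\sqrt s/\sqrt s$ are entire, with modulus at most $e^{\sqrt{|s|}}$. Along a line $w+tv$ with $\|v\|=1$, the block $\beta$ of $\varphi$ is therefore entire in $t$, of type at most $\|v_\beta\|$. For real $t$, its norm is at most one.

Each summand of (11), composed with $\varphi$, is bounded by $C$. It has type at most $k\|v'\|$, where $v'$ is the restriction of $v$ to the blocks that it involves. Its $j$-th derivative is thus at most $Ck^j\|v'\|^j$. Each block occurs in at most three summands. Taking $j=1$ shows that every block of $\nabla(P\circ\varphi)$ has norm at most some constant $C_3$. Fix $C_1$ so that $C_1G'(1)>C_3+1$.

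For $j\ge2$, the sum of the numbers $\|v'\|^j$ is at most three. The same argument, with type $2k\|v_\beta\|$, applies to the second term of (12), because $G(t)$ is a multiple of $t^2$ plus a cosine polynomial of degree $2k$. The last term of (12) has type at most $k$ and is bounded by $\xi r^k/(4k)$. This proves (i). Part (ii) follows from Lemma 3.2(i), $G\ge0$ and $\hat S(0)=0$.

In (iii), the last term of (12) has gradient at most $\xi r^k/4$. The sum of the first two terms therefore has gradient at most $\xi r^{k-1}/2$. Since $G'$ is increasing, the choice of $C_1$ forces $\|w_\beta\|<1$ for every block. On this set, $\varphi$ is a diffeomorphism whose derivative has singular values at least $\cos1>1/2$.

In the coordinates $z=\varphi(w)/r$, we obtain $\|\nabla_{z_\beta}F(z)+\alpha_\beta z_\beta\|\le\xi$, where $\alpha_\beta\ge0$ and
$$r^{k-1}\alpha_\beta\|z_\beta\|=\frac{C_1G'(\|w_\beta\|)}{\cos\|w_\beta\|}\le2C_1(2r\|z_\beta\|)^{2k+1}.$$
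We take $\alpha_\beta=0$ if $z_\beta=0$. For small $r_0$, this gives $\alpha_\beta\le\xi\|z_\beta\|^{2k}$, and Lemma 3.2(ii) applies. ◁

### C. Concealing the directions

Let $u_1,\dots,u_L$ be independent and uniform on the unit sphere. Let $\omega_i\in\mathbb R^n$ have blocks $x_i=u_i$ and $y_i=\gamma(u_i)$, with all other blocks zero. Then $\|\omega_i\|^2\le3$.

The map $u_i\mapsto\omega_i$ is $4$-Lipschitz, and $\|\mathbb E\omega_i\|\le2/\sqrt d$ by Lemma 3.1. Concentration on the sphere [20, Section 5.1] therefore gives, for fixed $v$ with $\|v\|\le2$,
$$\mathbb P(|\langle v,\omega_i\rangle|>t)\le Ce^{-cdt^2}\qquad(t>0). \tag{13}$$

Write $z=z^x+z^y$ for the splitting into $x$-blocks and $y$-blocks, and put $\Omega_i=\omega_{i-1}+\omega_i$. The symmetric tensor $H_i$ of the link $h_i$ satisfies
$$H_i[z^k]=\langle\Omega_i,z^x\rangle^{k-\nu}\langle\Omega_i,z^y\rangle^\nu. \tag{14}$$

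We first consider observations that do not depend on any query. For $\eta>0$ and an integer $Q\geq1$, put $\Lambda=\eta^{7/4}d$ and
$$Z_{j,i}=(\Lambda/Q)^{1/2}\,\Omega_i^{\otimes(k-1)}+\Xi_{j,i},\qquad1\le j\le Q,\quad2\le i\le L,$$
where the $\Xi_{j,i}$ are independent standard Gaussian tensors.

*Lemma 3.4:* Let $\eta$ be sufficiently small in terms of $q$, and let $3\le s\le L$. Let $\mathcal V$ be a list of $J$ vectors of norm at most one, computed from $Z$, from $u_1,\dots,u_{s-2}$ and from an independent seed. Then
$$\mathbb P\Big(\max_{v\in\mathcal V}|\langle v,\omega_s\rangle|>\eta\Big)\le e^{-\Lambda}+CJ\eta^{-1}e^{-cd\eta^4}.$$

*Proof:* Condition on the seed and on all $u_i$ with $|i-s|\ge2$. The remaining unknown is $U=(u_{s-1},u_s,u_{s+1})$, with uniform law $\pi$. Indices beyond $L$ are omitted throughout. Call $Z_{j,i}$ *inner* if $i\in\{s,s+1\}$, and *outer* otherwise.

Given the outer observations, $U$ has a density $g$ with respect to $\pi$, and $g$ does not depend on $u_s$. Let $p(\cdot|U)$ be the density of the outer observations. Their mean depends on $U$ only through the links $s-1$ and $s+2$, so two possible means have squared distance at most $C\Lambda$. By Jensen's inequality,
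$$\mathbb E\,g(U)\le\iint\!\int\frac{p(o|U)^2}{p(o|U')}\,do\,d\pi(U)\,d\pi(U')\le e^{C\Lambda}.$$
Hence $g(U)\le e^{(C+1)\Lambda}$, except with probability $e^{-\Lambda}$.

Now fix the outer observations, and let $\mu$ be the restriction of $g\pi$ to this set. It is the product of the uniform law of $u_s$ and a measure of mass at most one.

The inner observations have the form $Y=\mathbf m(U)+\Xi$. Let $\mathbb E_0$ denote expectation over a standard Gaussian $Y$, and let
$$\mathcal L(U)=\exp\big(\langle\mathbf m(U),Y\rangle-\tfrac12\|\mathbf m(U)\|_F^2\big).$$
Fix one member $v=v(Y)$ of the list. Put $\mathcal A=\{U:\langle v,\omega_s\rangle>\eta\}$ and $\theta(Y)=\int_{\mathcal A}\mathcal L\,d\mu$. The conditional probability that $U$ lies both in $\mathcal A$ and in the retained set is $\mathbb E_0\theta$.

For two copies $U,U'$, let $\rho_i=\langle\omega_i,\omega_i'\rangle$ and $\rho=\max_{|i-s|\le1}|\rho_i|\le3$. Then
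$$\eta^2\theta^2\le\Big\|\int_{\mathcal A}\omega_s\mathcal L\,d\mu\Big\|^2\le\frac{\eta^2}2\theta^2+3\iint_{\rho_s>\eta^2/2}\mathcal L(U)\mathcal L(U')\,d\mu\,d\mu .$$
Moreover, since $k-1\ge3$,
$$\mathbb E_0\,\mathcal L(U)\mathcal L(U')=\exp\Big(\Lambda\sum_{i\in\{s,s+1\}}(\rho_{i-1}+\rho_i)^{k-1}\Big)\le e^{C\Lambda\rho^3}.$$
The Cauchy–Schwarz inequality, the product form of $\mu$ and (13) yield
$$\mathbb E_0\theta^2\le C\eta^{-2}e^{-cd\eta^4}\Big(\iint e^{2C\Lambda\rho^3}d\mu\,d\mu\Big)^{1/2}.$$

Split the last integral at $\rho_*=C'(\Lambda/d)^{1/2}$. Since $\mu\le e^{C\Lambda}\pi$, estimate (13) bounds the part $\rho>\rho_*$ by $Ce^{C\Lambda-cd\rho_*^2}$. This is at most $C$ for large $C'$. The other part is at most $e^{2C\Lambda\rho_*^3}\le e^{C''d\eta^{35/8}}$.

As $35/8>4$, for small $\eta$ we conclude that $\mathbb E_0\theta\le C\eta^{-1}e^{-cd\eta^4}$. Sum over the $2J$ vectors $\pm v$ and add the probability of the discarded set. ◁

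Let $W$ be a standard Gaussian element of the space of symmetric $k$-tensors on $\mathbb R^n$, with the Frobenius inner product, independent of the $u_i$. The usual net argument gives a constant $C_0$ with $\mathbb P(\|W\|\le C_0\sqrt n)\ge1/2$. For a small constant $c_0\le1/5$, choose
$$L=2T+3,\quad Q=(T+1)B,\quad\eta=\Big(\frac{c_0\sigma^2}{Q^3}\Big)^4,\quad d=\lceil\eta^{-5}\rceil,\quad\tau=\frac{\sigma}{C_0\sqrt n}. \tag{15}$$
Note that $L\le3Q$. Put $A=\tau W-\sum_{i=2}^LH_i$.

*Lemma 3.5:* Suppose that a procedure knows $u_1$ and, in each of $T+1$ rounds, submits $B$ vectors $z$ and receives the tensors $A[z]$. If $c_0$ is sufficiently small in terms of $q$, then with probability at least $9/10$ every submitted vector satisfies $|a_L(z)|\le\eta\sqrt Q\,\|z\|$.

*Proof:* By Gram–Schmidt, adding vectors when necessary, we may assume that the submitted vectors $v_1,\dots,v_Q$ are orthonormal. Let $t(j)$ be the round of $v_j$. Call $v_j$ *good* if
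$$|\langle\omega_s,v_j^x\rangle|\le\eta\quad\text{and}\quad|\langle\omega_s,v_j^y\rangle|\le\eta\qquad\text{for all }s\ge2t(j)+1.$$
The index $s=L$ always qualifies. It therefore suffices to show that all $v_j$ are good with probability at least $9/10$.

*The actual replies.* Write tensors in an orthonormal basis beginning with $v_1,\dots,v_j$. Let $\Pi_j$ keep the entries that have some index equal to $j$ and no smaller index. These are mutually orthogonal projections, and $A[v_j]=(\Pi_1A+\dots+\Pi_jA)[v_j]$. We may thus regard $\Pi_jA$ as the $j$-th reply. Given the $u_i$, the seed and the earlier replies, it is Gaussian with mean $-\sum_i\Pi_jH_i$ and covariance $\tau^2\Pi_j$.

For symmetric $\Theta$, the tensor $\Pi_j\Theta$ is a linear function of $\Theta[v_j]$, with $\|\Pi_j\Theta\|_F\le\sqrt k\,\|\Theta[v_j]\|_F$. Differentiating (14) therefore gives
$$\Pi_jH_i=\Gamma_j\big(\langle\Omega_i,v_j^x\rangle,\langle\Omega_i,v_j^y\rangle\big)\,\Omega_i^{\otimes(k-1)}. \tag{16}$$
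Here $\Gamma_j(\alpha,\alpha')$ is a linear map into the range of $\Pi_j$. It depends linearly on $(\alpha,\alpha')$ and otherwise only on $v_1,\dots,v_j$. Its norm is at most $\sqrt k\max\{|\alpha|,|\alpha'|\}$.

*The simulated replies.* Clip the two arguments in (16) to $[-2\eta,2\eta]$, and round them toward zero to multiples of $\iota=\tau/(20\sqrt k\,LQ)$. Call the results *messages*, and let $\tilde\Gamma_{j,i}$ be the corresponding map. Answer $v_j$ with
$$-\sum_{i\le2t(j)+1}\Pi_jH_i-(Q/\Lambda)^{1/2}\sum_{i>2t(j)+1}\tilde\Gamma_{j,i}Z_{j,i}+\Xi_j', \tag{17}$$
where $\Xi_j'$ is a fresh centered Gaussian with covariance
$$\tau^2\Pi_j-\frac Q\Lambda\sum_{i>2t(j)+1}\tilde\Gamma_{j,i}\tilde\Gamma_{j,i}^\top .$$
This covariance is positive semidefinite for all possible messages. Indeed, the subtracted term has norm at most $4kLQ\eta^{1/4}/d$, which is at most $\tau^2$ by (15) and $n\le CLd$.

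Given the $u_i$, the seed and the earlier replies, (17) is Gaussian with covariance $\tau^2\Pi_j$. If $v_j$ is good, no clipping occurs in (17), so its mean is within $L\sqrt k\,\iota$ of the actual mean. The two conditional laws are then within $1/(20Q)$ in total variation. Except with probability $1/20$, the two processes can therefore be coupled to agree up to and including the first vector that is not good.

*Counting the messages.* Include the randomness used for the $\Xi_j'$ in the seed. In the simulation, $v_j$ is a function of the seed, of $Z$, of $u_1,\dots,u_{2t(j)-1}$ and of at most $2LQ$ messages.

For each $s\ge3$, list $v_j^x$ and $v_j^y$ for all $j$ with $2t(j)+1\le s$ and all possible message strings. This list satisfies the hypothesis of Lemma 3.4. Since $1/\iota\le\eta^{-C}$, its length satisfies
$$\log J\le CQ^2\log(1/\eta)\le C\eta^{-1/6}\log(1/\eta).$$
Also $\Lambda\ge d\eta^4\ge1/\eta$. Hence some simulated vector fails to be good with probability at most
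$$L\big(e^{-1/\eta}+CJ\eta^{-1}e^{-c/\eta}\big),$$
which is below $1/20$ for small $c_0$. Adding the coupling error proves the lemma. ◁

### D. Proof of Theorem 3.1

Define $r$ by $\xi r^{k-1}/4=2kC_2\varepsilon$, and take $\varepsilon_0\le1/2$ so small that $r\le r_0$. Use the parameters (15), put $V=\tau W$ in (12), and set
$$S(w)=C_2^{-1}\hat S\big(w/(2k)\big).$$
The event $\mathcal E=\{\|V\|\le\sigma\}$ has probability at least $1/2$. On $\mathcal E$, Lemma 3.3 gives (2) and $S(0)-\inf S\le CT\varepsilon^{k/(k-1)}$. Thus $S\in\mathcal S(\Delta)$ if $c$ in (5) is small. By (12) and (15), $n\le(TB/\varepsilon)^C$.

The function $\hat S(w)$ is the sum of $A[\varphi(w)^k]$ and a function whose only random parameter is $u_1$. In a derivative of $A[\varphi(w)^k]$ of order at most $q=k-1$, every term of the product rule retains an undifferentiated factor $\varphi(w)$. So a query of order $q$ to $\hat S$ at $w$ can be answered from $u_1$ and $A[\varphi(w)]$.

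Write the output of the method as $2k\hat w$, and submit $\varphi(\hat w)$ in one extra round. By Lemma 3.5, with probability at least $9/10$,
$$|a_L(\varphi(\hat w))|\le\eta\sqrt{2LQ}<r/2.$$
On $\mathcal E$, this excludes (1) by Lemma 3.3(iii). The probability of success conditional on $\mathcal E$ is therefore at most $1/5$. Hence the same bound holds for some fixed realization in $\mathcal E$. ◁

### E. Optimal rates and admissible step sizes

*Corollary 3.1:* Let $\varepsilon$ be sufficiently small in terms of $q$, and let $\Delta\ge\varepsilon$. Then
$$c\Delta\varepsilon^{-(q+1)/q}\le\mathcal T_q(\Delta,\varepsilon)\le C\Delta\varepsilon^{-(q+1)/q}\qquad(q\ge3),$$
$$c\Delta\varepsilon^{-4/3}\le\mathcal T_2(\Delta,\varepsilon)\le C\Delta\varepsilon^{-4/3}\log(1/\varepsilon).$$

*Proof:* The lower bounds follow from Theorem 3.1. For $q\ge3$ we use the step of [5]. Let $h$ minimize the sum of the Taylor polynomial of degree $q$ at $x$ and $2\|h\|^{q+1}/(q+1)!$. Taylor's formula gives
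$$S(x+h)\le S(x)-\frac{\|h\|^{q+1}}{(q+1)!},\qquad\|\nabla S(x+h)\|\le\frac{3\|h\|^q}{q!}.$$
Each step thus achieves (1) or lowers $S$ by $c\varepsilon^{(q+1)/q}$. For $q=2$, iterate Proposition 4.1 below with $r=\varepsilon^{1/3}$. ◁

The exponents are the same if (2) is replaced by fixed positive Lipschitz constants for $\nabla S,\dots,\nabla^pS$, for any finite $p\ge m$. Such a class contains a constant multiple of our class, and the upper bounds use (2) only for $j\le m+1$.

We now return to the step size. On an interval of any length $\delta$, the dynamics $\dot x=-\nabla S(x)$ either meets a point satisfying (1) or lowers $S$ by $\delta\varepsilon^2$. Call a deterministic procedure a *$\delta$-step* if it returns a point with one of these two properties, from every starting point, for every $S$ that is bounded below and satisfies (2), in every dimension.

*Corollary 3.2:* Let $q\ge2$, $m=\max\{q,3\}$ and $\varepsilon\le\varepsilon_0$. If a $\delta$-step uses at most $s$ queries of order $q$, then
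$$\delta\le C(s+1)\,\varepsilon^{-(m-1)/m}.$$

*Proof:* Repeat the step $\lfloor\Delta/(\delta\varepsilon^2)\rfloor+1$ times, with one more query each time to test (1). This method succeeds on all of $\mathcal S(\Delta)$. Apply Theorem 3.1, divide by $\Delta$, and let $\Delta\to\infty$. ◁

The steps used in Corollary 3.1 attain this power of $\varepsilon$, with logarithmically many queries when $q=2$. No truncation of (3) with a bounded number of evaluations per step retains the dissipation guarantee of the exact dynamics for all $\delta$.

## IV. Examples

The two examples show why order two gains a derivative and order four does not.

### A. Example 1: the Hessian scheme

The rate $\varepsilon^{-4/3}$ for Hessian methods, up to logarithms, is due to He and Zhang [13]. We give a short proof under (2). Its first iterate is half of the step (4) with $\delta=r^{-2}$. The use of a failed contraction to produce descent follows the principle of [7].

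*Proposition 4.1:* Assume (2) and $0<r\le1/2$. From any $x$, at most $C\log(1/r)$ queries of order two yield a point $y$ with $\|\nabla S(y)\|\le r^3$ or $S(y)\le S(x)-cr^4$.

*Proof:* Take $x=0$ and $S(0)=0$. Let $g,H,\Theta$ be the first three derivatives at $0$, and put $\theta=1/100$. The cubic Taylor polynomial has error at most $\|h\|^4/24$.

If $H$ has a unit eigenvector $e$ with eigenvalue below $-r^2$, the mean of $S(\pm re)$ is at most $-11r^4/24$, and we are done. Otherwise $R=H+2r^2I\succeq r^2I$. Put $\|h\|_R^2=h^\top Rh$. The ellipsoid $\mathcal K=\{\|h\|_R\le r^2\}$ lies in the ball of radius $r$. Starting from $w_0=0$, iterate
$$d_{j+1}=-R^{-1}\big(\nabla S(w_j)+2r^2w_j\big),\qquad w_{j+1}=w_j+d_{j+1}.$$

If $\|d_1\|_R>\theta r^2$, put $h=\theta r^2d_1/\|d_1\|_R$. The cubic terms cancel in
$$\tfrac89S(h/2)+\tfrac19S(-h)\le\tfrac13g^\top h+\tfrac16h^\top Hh+\tfrac1{24}\|h\|^4\le-\tfrac17\theta^2r^4,$$
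so one of these two points gives descent.

Otherwise $|g^\top h|\le\theta r^4$ on $\mathcal K$. Continue while $\|d_{j+1}\|_R\le\frac12\|d_j\|_R$, which keeps the iterates in $2\theta\mathcal K$. With $\bar w=(w_{j-1}+w_j)/2$, Taylor's formula gives
$$\big\|Rd_{j+1}+\Theta[\bar w,d_j]\big\|\le2\theta^2r^2\|d_j\|.$$
If the contraction first fails at $j$, consider
$$e_1=\bar w/(2\theta),\qquad e_2=r^2d_j/\|d_j\|_R,\qquad e_3=r^2d_{j+1}/\|d_{j+1}\|_R,$$
which all lie in $\mathcal K$. Taking the scalar product with $e_3$ yields
$$\tfrac12<2\theta r^{-4}|\Theta[e_1,e_2,e_3]|+2\theta^2,$$
so $|\Theta[e_1,e_2,e_3]|\ge24r^4$. By polarization, one of the eight points $h=(\pm e_1\pm e_2\pm e_3)/3\in\mathcal K$ satisfies $\Theta[h^3]\le-16r^4/3$. At this point,
$$S(h)\le\big(\theta+\tfrac12-\tfrac89+\tfrac1{24}\big)r^4<-r^4/4.$$
Evaluating $S$ at the eight points therefore gives descent.

Finally, if the contraction persists until $2^{-j}\le r$, then
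$$\|\nabla S(w_j)\|\le\|Rd_{j+1}\|+2r^2\|w_j\|\le2^{1-j}\theta r^2+4\theta r^3\le r^3.\qquad◁$$

A safeguarded iteration of (4) thus supports step sizes of order $\varepsilon^{-2/3}$. By Corollary 3.2, adding the third term of (3) cannot improve this exponent.

### B. Example 2: four derivatives

In Example 1, the first unknown Taylor term is odd. If it were large enough to spoil the iteration, a change of sign would produce descent. For $q=4$ the first unknown term is again odd, and (11) reads
$$P(z)=\sum_{i=1}^L\Big(K\|ry_i-\gamma(x_i)\|^2+\frac r8\|y_i\|^4\Big)-r^4a_1-\sum_{i=2}^L(a_{i-1}+a_i)^5 .$$
In the valley $ry_i=\gamma(x_i)$, the known quartic part behaves like $r^{-3}\|x_i\|^8$. It overtakes the quintic at distance of order $r$. Each link therefore offers a decrease of only $O(r^5)$, while sustaining a gradient of order $r^4$.

Accordingly, four derivatives require order $\varepsilon^{-5/4}$ queries, whereas five need only order $\varepsilon^{-6/5}$. On sufficiently smooth convex problems these two orders agree up to a logarithm [12, Theorem 1.3].

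The construction also shows where the exception arises. The valley in (7) has weight $Kr^{4-k}$, which stays large as $r\to0$ exactly when $k\ge4$. It cannot confine a cubic chain.

## V. Conclusions

For every $q\ge2$, we have determined the dimension-free complexity exponent of finding stationary points with $q$ derivatives, on nonconvex functions satisfying (2). It equals $4/3$ for $q=2$ and $(q+1)/q$ for $q\ge3$. The lower bound covers randomized and parallel methods, and it limits the step size at which a truncated discrete gradient can match the dissipation of the exact dynamics. The bounds proved here differ by a logarithm for $q=2$, and the polynomial dimension has not been optimized. A natural next question is how small the dimension must be for lower-order methods to beat these exponents.
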